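# A Sharp Width Threshold for Memory Efficient Online Meta Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a small state can replace perfect recall in online meta learning with nonconvex meta losses, and we answer exactly for shared linear representations. Tasks are arbitrary strongly convex, smooth losses on $\mathbb R^d$ with condition number $\kappa$. The learner selects $m$ features before each task and competes with the best $k$ features in hindsight. If $m>\kappa k$, a gradient based method with a state of nearly linear size has regret $O(\sqrt{kT\log(e d/k)})$ on adversarial task sequences and stores no task. If $m<\kappa k$, every learner with $M$ bits and a buffer of $B$ tasks has regret $\Omega(T/(B+\log MT))$ once $d\gtrsim B+\log MT$, even on IID tasks. Perfect recall attains the $\sqrt T$ rate, up to a logarithm, already at $m=k$. More generally, the largest fraction of the optimal improvement that a polynomial size state can secure is exactly $\min\{1,m/(\kappa k)\}$.

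## 1. Introduction

An online meta learner commits to a meta model, adapts it to a newly revealed task, and pays the loss of the adapted model. FTML (Finn et al., 2019) retrains on all earlier tasks, so its memory grows with time. Acar et al. (2021) replace this history with a fixed size state and obtain $O(\sqrt T)$ regret when the meta losses are convex. For nonconvex meta losses they bound gradient norms, using either a task buffer or IID tasks. Their comparison with the best meta model needs IID tasks and a Polyak–Łojasiewicz condition.

This leaves a basic question. *For nonconvex meta losses, when can a learner that deletes its tasks compete with the best meta model in hindsight?*

**Shared representations.** We study the question when the meta model is a set of linear features and adaptation fits a task specific head on them. The meta loss is nonconvex even though each task is convex. We allow the learner $m$ features, which we call its width, against a competitor with $k$ features. Width is a scarce resource, since the number of examples needed for adaptation grows with it.

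**Contributions.** Let $\kappa$ be the condition number of the tasks, and suppose the learner aims for an $\alpha$ fraction of the competitor's improvement. Ordinary regret is the case $\alpha=1$. Table 1 summarizes our results.

- Above the width $\alpha\kappa k$, we give a method with nearly linear memory and $\sqrt T$ regret. It extends to tasks seen only through a few examples.
- Below this width, we prove that near linear regret is unavoidable without exponentially many bits or $\Omega(d)$ stored tasks. The bound allows unlimited computation and any replay rule.
- The two results meet with no gap in the threshold, and we settle the case of equality.

*Table 1. Memory and regret for fixed $\kappa,k,m,\alpha$ and a fixed loss scale.*

| Width | Memory | Regret |
|---|---|---|
| $m>\alpha\kappa k$ | $O(d\log T\log dT)$ bits | $O(\sqrt{T\log ed})$ |
| $m=\alpha\kappa k$ | $O(d^2\log dT)$ bits | $O(\sqrt T)$ |
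| $m<\alpha\kappa k$ | $M$ bits and $B$ tasks, with $B+\log MT\lesssim d$ | $\Omega\big(T/(B+\log MT)\big)$ |
| any $m\ge k$ | perfect recall | $O(\sqrt{dT\log T})$ |

### 1.1. Related Work

**Learning representations.** Tripuraneni et al. (2021) and Even & Massoulié (2025) give statistical guarantees from stored batches of tasks. Online methods (Bullins et al., 2019; Denevi et al., 2019) use convex formulations in the spirit of Argyriou et al. (2008) and maintain $d\times d$ matrices.

**Online PCA.** For $\kappa=1$ our problem is online PCA (Nie et al., 2013). Garber (2019) asked whether linear memory gradient ascent minimizes regret there. A recent preprint (arXiv:2612.21107) obtains nearly optimal regret in linear memory by running the update of Oja (1982) with a random step size. This is the closest positive result. It concerns meta losses that are linear in the projector, and linearity fails for $\kappa>1$.

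We use online PCA as a subroutine and do not count it among our contributions. Since we need indefinite and unbounded gains, we include a proof for a variant with a complex step size. The analytic idea is the one behind the multivariate trace inequalities of Sutter et al. (2017).

**Relaxed rank.** Offline, inflating the rank by a factor of order $\kappa$, in some results with a logarithm, is known to suffice (Liu & Barber, 2020; Axiotis & Sviridenko, 2021). Kale et al. (2017) use extra features in online sparse regression under partial observation. Our method combines three existing ideas:

- the perspective relaxation of a rank constraint (Bertsimas et al., 2023);
- Frank–Wolfe steps with a quadratic subproblem (Allen-Zhu et al., 2017);
- one online learner for each step of an offline method (Beygelzimer et al., 2015; Chen et al., 2018).

**Memory lower bounds.** Chen et al. (2022) prove memory lower bounds for continual PAC learning. Our argument builds on the hide-and-seek problem of Shamir (2014). We extend it to adaptively managed buffers and embed it in tasks with condition number $\kappa$. We know of no earlier result that identifies a width threshold for memory.

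## 2. Method

We define the problem, describe the algorithm, and then state the guarantees.

### 2.1. Problem Definition

Fix $1\le k\le m\le d$, $\alpha\in(0,1]$ and $T\ge2$. Task $t$ is a loss $f^t:\mathbb R^d\to\mathbb R$.

**Assumption 1** *(Conditioned tasks) Each $f^t$ is $\mu$ strongly convex and $L$ smooth, with $\|\nabla f^t(0)\|\le G$. We write $\kappa=L/\mu$.*

**Assumption 2** *(Oblivious sequence) The tasks are arbitrary, but do not depend on the learner's random choices.*

A meta model is a subspace $S$, the span of the features, with projector $P_S$. The adaptation function and the improvement it yields are

$$U^t(S)=\arg\min_{w\in S}f^t(w),\qquad \Gamma^t(S)=f^t(0)-f^t\circ U^t(S).$$

Strong convexity gives

$$0\le\Gamma^t(S)\le\frac{\|P_S\nabla f^t(0)\|^2}{2\mu}\le\frac{G^2}{2\mu}.\tag{1}$$

**Regret.** The learner outputs $S^t$ of dimension at most $m$ before seeing $f^t$. Its regret is

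$$R_T^\alpha=\alpha\max_{\dim S=k}\sum_{t=1}^T\Gamma^t(S)-\sum_{t=1}^T\Gamma^t(S^t).$$

For $\alpha=1$ this is the usual $\sum_t f^t\circ U^t(S^t)-\min_{\dim S=k}\sum_t f^t\circ U^t(S)$.

**Memory.** Between rounds, an *$(M,B)$ learner* keeps $M$ bits and at most $B$ past tasks, stored in full with their arrival times. It knows $t$ and has free access to a random string. Its output is any function of these. After seeing $f^t$ in full, it may rewrite its bits in any way, and it chooses which of the buffered tasks and $f^t$ to keep. Discarded tasks cannot be recovered. This model covers finite precision state vectors, sliding windows and adaptive replay.

### 2.2. Algorithm

Suppose $m>\alpha\kappa k$, and set

$$c=\frac m{\alpha k},\quad \gamma=\frac{c-\kappa}{\kappa(c-1)},\quad J=\Big\lceil\frac{\log T}\gamma\Big\rceil,\quad \Lambda=k\log\frac{e^2d}k,\quad Y=\frac{(2\kappa-1)G}\mu .$$

Note that $0<\gamma\le1/\kappa$. The state consists of $J$ layers, each running online PCA. Layer $j$ learns the centers of quadratic lower bounds on the tasks, taken at the models built by the earlier layers. Its input therefore does not depend on its own randomness.

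**Algorithm 1** Layered Meta Learning

> **Input:** $T,k,m,\alpha,\mu,L,G$, and $J$ independent copies of Algorithm 2 with $\eta=\sqrt{\Lambda/T}/Y^2$.
> **for** $t=1,\dots,T$ **do**
> &emsp;Get $Q_1^t,\dots,Q_J^t$ from the copies and let $W^t=\alpha\sum_j\gamma(1-\gamma)^{J-j}Q_j^t$.
> &emsp;Output $S^t=\mathrm{Sample}(W^t)$, observe $f^t$, and set $w_0^t=0$.
> &emsp;**for** $j=1,\dots,J$ **do**
> &emsp;&emsp;$y_j^t=w_{j-1}^t-\frac1\mu\nabla f^t(w_{j-1}^t)$.
> &emsp;&emsp;$w_j^t=(1-\gamma)w_{j-1}^t+\gamma\alpha Q_j^ty_j^t$. If $\|w_j^t\|>2G/\mu$, reset $w_j^t=0$.
> &emsp;&emsp;Send $A_j^t=y_j^t(y_j^t)^\top$ to copy $j$.
> &emsp;**end for**
> **end for**

**Sampling the features.** Let $W$ have positive eigenvalues $\lambda_i$ with orthonormal eigenvectors $u_i$, and let $\operatorname{tr}W\le\alpha k$. The numbers $p_i=\min\{1,c\lambda_i\}$ sum to at most $m$. Place consecutive half open intervals of lengths $p_i$ in $[0,m)$, and draw $x$ uniformly from $[0,1)$. Select $i$ if its interval contains one of $x,x+1,\dots,x+m-1$. Then $\mathrm{Sample}(W)$ is the span of the selected $u_i$. At most $m$ indices are selected, and $i$ is selected with probability $p_i$.

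**One layer.** Below, $\mathrm{orth}$ is Gram–Schmidt orthonormalization. The $\Xi^t$ are independent $d\times k$ matrices of standard complex Gaussians.

**Algorithm 2** Randomized Oja Update

> **Input:** $\eta>0$ and $\rho=1/\sqrt{dT}$.
> Draw $\varphi\in(-\frac\pi2,\frac\pi2)$ with density $\frac2\pi\cos^2\varphi$. Set $z=\eta e^{i\varphi}$ and $V^1=\mathrm{orth}(\Xi^0)$.
> **for** $t=1,\dots,T$ **do**
> &emsp;Output $Q^t=\operatorname{Re}\big(V^t(V^t)^*\big)$ and receive a real symmetric $A^t$.
> &emsp;$\bar V^t=\mathrm{orth}\big((I+zA^t)V^t\big)$ and $V^{t+1}=\mathrm{orth}(\bar V^t+\rho\,\Xi^t)$.
> **end for**

The matrix $Q^t$ is the average of two conjugate rank $k$ projectors. Hence $0\preceq Q^t\preceq I$, $\operatorname{tr}Q^t=k$, and its rank is at most $2k$. All $d\times d$ matrices are handled in factored form. A round takes $J$ gradient evaluations and one thin SVD of a $d\times2kJ$ matrix, plus $O(dk^2J)$ operations.

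### 2.3. Analysis

Assumptions 1 and 2 are in force throughout. Proofs are in the Appendix.

**Theorem 1** *If $m>\alpha\kappa k$, Algorithm 1 can be run as an $(M,0)$ learner with $M=O(dkJ\log(dTJ))$, and it satisfies*

$$E R_T^\alpha\le\frac{4\kappa^2G^2}\mu\sqrt{kT\log\frac{e^2d}k}.$$

For example, $\alpha=1$ and $m\ge2\kappa k$ give $J\le\lceil2\kappa\log T\rceil$. The state is then within logarithmic factors of the size of the representation itself.

**Theorem 2** *If $m<\alpha\kappa k$, there is $C=C(\kappa,k,m,\alpha)$ with the following property. Let $M\ge1$, $B\ge0$ and $d\ge C(B+\log MT)$. For every $(M,B)$ learner, some distribution over tasks, sampled IID, gives*

$$E R_T^\alpha\ge\frac{G^2}\mu\cdot\frac{T}{C(B+\log MT)}.$$

The next two statements settle the case of equality and show that Theorem 2 is caused by memory alone.

**Proposition 1** *If $m=\alpha\kappa k$, a learner with $O(d^2\log dT)$ bits and no buffer has $ER_T^\alpha\le9\kappa^2G^2\sqrt{kT}/\mu$.*

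**Proposition 2** *With perfect recall and $m=k$, some learner has $ER_T^1=O\big(G^2\sqrt{dkT\log(3\kappa T)}/\mu\big)$.*

**Corollary 1** *Fix $\mu,L,G,k,m,\alpha$. Regret $ER_T^\alpha\le\mathrm{poly}(d)\,T^{1-\epsilon}$, for some $\epsilon>0$ and all $d,T$, is achievable with $\mathrm{poly}(d,\log T)$ bits and no buffer if and only if*

$$\alpha\le\frac m{\kappa k}.$$

*In particular, it is achievable for ordinary regret if and only if $m\ge\kappa k$.*

**Limited supervision.** The positive result does not need exact access to the tasks. Here $f^t$ is the population loss, and the loss on the few observed examples need not be strongly convex.

**Assumption 3** *(Sampled gradients) At any $\|w\|\le2G/\mu$, a fresh example from task $t$ gives an unbiased estimate of $\nabla f^t(w)$ with covariance at most $\sigma^2I$.*

**Theorem 3** *Let $m>\kappa k$, $\alpha=1$ and $b\in\mathbb N$. Under Assumption 3, a learner with the memory of Theorem 1 uses $3Jb$ examples per task and outputs adapted models $\hat w^t\in S^t$ with*

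$$E\sum_{t=1}^Tf^t(\hat w^t)-\min_{\dim S=k}\sum_{t=1}^Tf^t\circ U^t(S)\le T\frac{(m+k)\sigma^2}{2\mu b}+\frac{4\kappa^2G^2+d\sigma^2/b}{\mu}\sqrt{\Lambda T}.$$

The error per task that persists as $T$ grows thus scales with the width $m$ and does not depend on $d$.

## 3. Conclusion

For shared linear representations, a small state can replace perfect recall exactly when the learner is at least $\kappa$ times as wide as its competitor.

The sharp quantity is the threshold. We do not claim that the rate $\sqrt T$, the factor $\kappa^2$, or the denominator in Theorem 2 is optimal. The hard tasks in Theorem 2 have descriptions longer than $M$ bits, which is why we grant the buffer separately. The threshold for restricted families, such as quadratic tasks, remains open.

## A. Appendix

### A.1. Analysis Above the Threshold

We derive Theorems 1 and 3 from three lemmas, and prove the lemmas afterwards.

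Let $S^*$ be a best $k$ dimensional subspace, with projector $P^*$. Put $\beta^t=f^t(0)-\alpha\Gamma^t(S^*)$, so that $R_T^\alpha=\sum_t\big(f^t\circ U^t(S^t)-\beta^t\big)$. We omit $t$ when discussing a single task.

Call a triple $(W,w,e)$ *admissible* if

$$0\preceq W\preceq I\quad\text{and}\quad\begin{pmatrix}W&w\\w^\top&e\end{pmatrix}\succeq0.$$

By the Schur complement, $w$ then lies in the range of $W$, and $\|w\|^2\le w^\top W^+w\le e$. With $\nu=L/c$, define the potential

$$\Psi(w,e)=f(w)+\frac\nu2\big(e-\|w\|^2\big).$$

**Lemma 1** *If $(W,w,e)$ is admissible and $\operatorname{tr}W\le\alpha k$, then $S=\mathrm{Sample}(W)$ satisfies $E\,f\circ U(S)\le\Psi(w,e)$.*

**Lemma 2** *Let $c>\kappa$, $0\preceq Q\preceq I$ and $y=w-\nabla f(w)/\mu$. For any $\hat y$, put $w'=(1-\gamma)w+\gamma\alpha Q\hat y$ and $e'=(1-\gamma)e+\gamma\alpha\hat y^\top Q\hat y$. Then*

$$\Psi(w',e')-\beta\le(1-\gamma)\big(\Psi(w,e)-\beta\big)+\frac{\gamma\alpha\mu}2\Big[y^\top(P^*-Q)y+(\hat y-y)^\top Q(\hat y-y)\Big].$$

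**Lemma 3** *For any fixed real symmetric $A^1,\dots,A^T$ and any real rank $k$ projector $P$, Algorithm 2 satisfies*

$$E\sum_{t=1}^T\langle A^t,P-Q^t\rangle\le\frac\Lambda\eta+\eta\sum_{t=1}^T\|A^t\|_F^2 .$$

**Proof of Theorem 1.** We first work with exact numbers. For each task, start from $W_0=0$ and $e_0=0$, and define

$$W_j=(1-\gamma)W_{j-1}+\gamma\alpha Q_j,\qquad e_j=(1-\gamma)e_{j-1}+\gamma\alpha\,y_j^\top Q_jy_j .$$

Whenever $w_j$ is reset, we also reset $e_j$ to $0$. Note that $W_J=W^t$ and $\operatorname{tr}W_J\le\alpha k$.

The triple $(\alpha Q,\alpha Qy,\alpha y^\top Qy)$ is admissible. Convex combinations and resets preserve admissibility, so every $(W_j,w_j,e_j)$ is admissible. A reset only lowers the potential, because $\|w\|>2G/\mu$ implies

$$\Psi(w,e)\ge f(w)\ge f(0)-G\|w\|+\frac\mu2\|w\|^2>f(0)=\Psi(0,0).\tag{2}$$

The function $h=f-\frac\mu2\|\cdot\|^2$ is convex and $(L-\mu)$ smooth, and $y=-\nabla h(w)/\mu$. Therefore

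$$\|w\|\le2G/\mu\quad\Longrightarrow\quad\|y\|\le\frac{G+(L-\mu)2G/\mu}\mu=Y.\tag{3}$$

The whole sequence $(y_j^t)_{t\le T}$ is determined by the tasks and the randomness of layers $1,\dots,j-1$. We condition on these and apply Lemma 3 to layer $j$. By Eq. 3,

$$E\sum_t(y_j^t)^\top(P^*-Q_j^t)y_j^t\le\frac\Lambda\eta+\eta TY^4=2Y^2\sqrt{\Lambda T}.\tag{4}$$

Let $D_j=E\sum_t\big(\Psi^t(w_j^t,e_j^t)-\beta^t\big)$. Lemma 2 with $\hat y=y$, together with Eq. 2 and 4, gives

$$D_j\le(1-\gamma)D_{j-1}+\gamma\mu Y^2\sqrt{\Lambda T}.$$

Eq. 1 gives $D_0\le TG^2/(2\mu)$, and $(1-\gamma)^J\le1/T$. The randomness of Sample is independent of the triples, so Lemma 1 yields

$$ER_T^\alpha\le D_J\le\frac{G^2}{2\mu}+\frac{(2\kappa-1)^2G^2}\mu\sqrt{\Lambda T}.\tag{5}$$

It remains to count bits. Between rounds we store each $\bar V_j^t$ rounded to Frobenius error $\zeta=\rho/(T^2J)$, and we add the Gaussian noise at the start of the next round. The $J$ step sizes are read from the random string. This takes $O(dkJ\log(dTJ))$ bits.

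Shifting the mean of $\bar V+\rho\Xi$ by $\zeta$ changes its law by at most $\zeta/\rho$ in total variation. The rounded and exact runs can thus be coupled so that all $V_j^t$ agree, except with probability $TJ\zeta/\rho=1/T$. By Eq. 1, this adds at most $G^2/(2\mu)$ to Eq. 5. Since $\Lambda T\ge1$ and $(2\kappa-1)^2+3\le4\kappa^2$, the theorem follows. □

**Proof of Theorem 3.** At each layer, use two fresh batches of $b$ examples to form conditionally independent unbiased estimates $\hat y,\hat y'$ of $y_j^t$. Update $w_j^t$ and $e_j^t$ with $\hat y$, and send $A_j^t=\frac12(\hat y\hat y'^\top+\hat y'\hat y^\top)$.

Given everything before these batches, $A_j^t$ has mean $y_j^t(y_j^t)^\top$, and

$$E\|A_j^t\|_F^2\le\hat Y^4,\qquad\text{where }\hat Y^2=Y^2+\frac{d\sigma^2}{\mu^2b}.$$

The sequence $(A_j^t)_t$ is still independent of the randomness of copy $j$. With $\hat Y$ in place of $Y$ in the step size, Eq. 4 therefore holds with $\hat Y$. The noise term $(\hat y-y)^\top Q(\hat y-y)$ in Lemma 2 has mean at most $k\sigma^2/(\mu^2b)$. The previous proof, including rounding, now gives

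$$ER_T^1\le\frac{G^2}\mu+\mu\hat Y^2\sqrt{\Lambda T}+\frac{Tk\sigma^2}{2\mu b}.\tag{6}$$

To adapt, start from $0$ and take $J$ steps $w\leftarrow w-P_{S^t}\hat g/L$, where $\hat g$ is the gradient on a fresh batch. Use the same reset rule, which only lowers $f$. Write $\mathrm{gap}=f(w)-f\circ U(S^t)$. Smoothness and the bound $\|P_{S^t}\nabla f(w)\|^2\ge2\mu\,\mathrm{gap}$ show that each step satisfies

$$E\,\mathrm{gap}'\le\Big(1-\frac1\kappa\Big)\mathrm{gap}+\frac{m\sigma^2}{2Lb}.$$

Since $\gamma\le1/\kappa$, the final expected gap is at most $G^2/(2\mu T)+m\sigma^2/(2\mu b)$. Summing over tasks and adding Eq. 6 proves the theorem. □

We now turn to the three lemmas.

**Proof of Lemma 1.** Write $w=\sum_ia_iu_i$, and let $\tilde w=\sum_{i\text{ selected}}a_iu_i/p_i\in S$. Then $E\tilde w=w$. Since $c\ge1$ and $\lambda_i\le1$, we have $\frac1{p_i}-1\le\frac1c(\frac1{\lambda_i}-1)$. Orthogonality of the $u_i$ gives

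$$E\|\tilde w-w\|^2=\sum_i\Big(\frac1{p_i}-1\Big)a_i^2\le\frac{w^\top W^+w-\|w\|^2}c\le\frac{e-\|w\|^2}c.$$

By smoothness, $Ef\circ U(S)\le Ef(\tilde w)\le f(w)+\frac L2E\|\tilde w-w\|^2\le\Psi(w,e)$. □

**Proof of Lemma 2.** Consider the quadratic lower bound on $f$ at $w$,

$$\underline f(x)=f(w)+\langle\nabla f(w),x-w\rangle+\frac\mu2\|x-w\|^2=\underline f(0)-\mu\langle y,x\rangle+\frac\mu2\|x\|^2.\tag{7}$$

Since $\beta=(1-\alpha)f(0)+\alpha\min_{S^*}f$ and $f\ge\underline f$,

$$\beta\ge\underline f(0)-\frac{\alpha\mu}2\,y^\top P^*y.\tag{8}$$

Let $v=\alpha Q\hat y$ and $a=\alpha\hat y^\top Q\hat y$. Then $\|v\|^2\le a$, because $0\preceq\alpha Q\preceq I$. The function $h_\nu=f-\frac\nu2\|\cdot\|^2$ is $(L-\nu)$ smooth, and our choice of $\gamma$ is exactly $\gamma(L-\nu)=\mu-\nu$. Hence

$$\begin{aligned}h_\nu(w')&\le h_\nu(w)+\gamma\Big[\langle\nabla h_\nu(w),v-w\rangle+\frac{\mu-\nu}2\|v-w\|^2\Big]\\&=(1-\gamma)h_\nu(w)+\gamma\Big[\underline f(v)-\frac\nu2\|v\|^2\Big].\end{aligned}$$

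We add $\frac\nu2e'$ to both sides, and use Eq. 7 and $\|v\|^2\le a$:

$$\begin{aligned}\Psi(w',e')-(1-\gamma)\Psi(w,e)&\le\gamma\Big[\underline f(0)-\mu\langle y,v\rangle+\frac{\mu-\nu}2\|v\|^2+\frac\nu2a\Big]\\&\le\gamma\Big[\underline f(0)-\mu\langle y,v\rangle+\frac\mu2a\Big]\\&=\gamma\Big[\underline f(0)-\frac{\alpha\mu}2y^\top Qy+\frac{\alpha\mu}2(\hat y-y)^\top Q(\hat y-y)\Big].\end{aligned}$$

Subtracting $\gamma\beta$ and applying Eq. 8 finishes the proof. □

The proof of Lemma 3 uses a classical inequality of Carleman type.

**Proposition 3** *Let $F$ be entire, with $F(0)=1$ and $|F|\le1$ on the imaginary axis. For $z$ drawn as in Algorithm 2, $E\big[\log|F(z)|/\operatorname{Re}z\big]\ge\operatorname{Re}F'(0)$.*

**Proof of Lemma 3.** Let $\mathrm{vol}(X)=\det(X^*X)^{1/2}$ for $X\in\mathbb C^{d\times k}$. Then $\log\mathrm{vol}(X)\le\frac12(\|X\|_F^2-k)$. For $V$ with orthonormal columns and any complex $z$, this gives

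$$\log\mathrm{vol}\big((I+zA)V\big)\le\operatorname{Re}z\,\langle A,\operatorname{Re}VV^*\rangle+\frac{|z|^2}2\|A\|_F^2,\tag{9}$$

and also $E\log\mathrm{vol}(V+\rho\Xi)\le\rho^2dk/2=k/(2T)$.

Write $P=OO^\top$ with $O^\top O=I_k$, and let $\Sigma=\sum_t\|A^t\|_F^2$. Define

$$N_t=O^\top(I+zA^T)\cdots(I+zA^t),\qquad N_{T+1}=O^\top,\qquad p(z)=\det(N_1O),$$

where superscripts on $A$ denote rounds. Condition on $z$, which is almost surely not real, so all factors are invertible. Let $\Phi_t=\log|\det(N_tV^t)|$. Then $\Phi_{T+1}\le0$.

*Initial value.* We have $\mathrm{vol}(N_1^*)\ge|p(z)|$. Let $\Xi_k$ be a $k\times k$ standard complex Gaussian matrix. By unitary invariance,

$$E\Phi_1=\log\mathrm{vol}(N_1^*)+E\log|\det\Xi_k|-E\log\mathrm{vol}(\Xi^0).$$

By Gram–Schmidt, $|\det\Xi_k|^2$ is a product of Gamma variables with shapes $1,\dots,k$. Its expected logarithm is $k(H_k-\gamma_{\rm E})-k\ge k\log(k/e)$, where $H_k$ is the harmonic number and $\gamma_{\rm E}$ is Euler's constant. Hadamard's and Jensen's inequalities give $E\log\mathrm{vol}(\Xi^0)^2\le k\log d$. Thus $E\Phi_1\ge\log|p(z)|-\frac k2\log\frac{ed}k$.

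*One round.* The definitions give

$$\begin{aligned}\Phi_t&=\log|\det(N_{t+1}\bar V^t)|+\log\mathrm{vol}\big((I+zA^t)V^t\big),\\\Phi_{t+1}&=\log|\det(N_{t+1}(\bar V^t+\rho\Xi^t))|-\log\mathrm{vol}(\bar V^t+\rho\Xi^t).\end{aligned}$$

The map $\omega\mapsto\det(N_{t+1}(\bar V^t+\omega\rho\Xi^t))$ is a polynomial. The mean of its log modulus on $|\omega|=1$ is therefore at least the value at $0$. Since $\omega\Xi^t$ has the same law as $\Xi^t$,

$$E\Phi_{t+1}\ge E\Phi_t-E\log\mathrm{vol}\big((I+zA^t)V^t\big)-\frac k{2T}.$$

*Summation.* Let $x=\operatorname{Re}z$ and $F(z)=p(z)e^{z^2\Sigma/2}$. We telescope, apply Eq. 9, and use $|z|^2+\operatorname{Re}(z^2)=2x^2$:

$$x\sum_tE\big[\langle A^t,Q^t\rangle\mid z\big]\ge\log|p(z)|-\frac{|z|^2}2\Sigma-\frac\Lambda2=\log|F(z)|-x^2\Sigma-\frac\Lambda2.\tag{10}$$

On the imaginary axis, repeated use of Eq. 9 gives $|p(z)|\le e^{|z|^2\Sigma/2}$, so $|F|\le1$ there. Also $F(0)=1$ and $F'(0)=\sum_t\langle A^t,P\rangle$. Divide Eq. 10 by $x$, average over $z$, and apply Proposition 3. Since $x\le\eta$ and $E[1/x]=4/(\pi\eta)\le2/\eta$, the lemma follows. □

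**Proof of Proposition 3.** For $n>0$, the function $u=\max\{\log|F|,-n\}$ is continuous, subharmonic, and nonpositive on the imaginary axis. On the circle $|z|=\eta$, take boundary data equal to $u$ on the right half and to its odd reflection on the left half. Let $H$ be the Poisson integral of these data.

Then $H$ is bounded and vanishes on the imaginary diameter. The maximum principle for bounded functions, which permits the two exceptional corners, gives $u\le H$ on the right half disc. Both functions vanish at $0$. Comparing derivatives along the positive real axis gives

$$\operatorname{Re}F'(0)\le\partial_xH(0)=\frac2{\pi\eta}\int_{-\pi/2}^{\pi/2}u(\eta e^{i\varphi})\cos\varphi\,d\varphi=E\Big[\frac{u(z)}{\operatorname{Re}z}\Big].$$

Let $n\to\infty$ and use monotone convergence. □

### A.2. Analysis Below the Threshold

We construct tasks whose curvature is $L$ in typical directions and close to $\mu$ along many randomly chosen subspaces. One of these subspaces is common to all tasks. Each of its features is worth $\kappa$ typical features, but a learner with limited memory cannot find it.

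**Parameters.** Let

$$\Delta=\alpha k-\frac m\kappa>0,\qquad\varepsilon=\frac\Delta{10m},\qquad\delta=\frac{\varepsilon^4}{2m},\qquad q=\varepsilon^2\delta .$$

Let $N$ be the least positive integer with

$$\frac1{\delta q^BN}+\frac T{q^{B+1}}\sqrt{\frac{M+2B\log(T+1)}N}\le\varepsilon^2,\tag{11}$$

and let $r=\lceil4\delta^{-2}\log N\rceil$. Then $r=O(B+\log MT)$, with a constant depending only on $\kappa,k,m,\alpha$. We take $C$ large enough that $rk\le d$.

There are unit vectors $u_1,\dots,u_N\in\mathbb R^r$ with $|\langle u_i,u_j\rangle|\le\delta$ for $i\ne j$. Indeed, by Hoeffding's inequality, random normalized sign vectors fail with probability less than $N^2e^{-r\delta^2/2}\le1$.

Let $S_i=u_i\otimes\mathbb R^k$, placed in the first $rk$ coordinates, with projector $P_i$. For any index set $I$, the norm of $\sum_{i\in I}P_i$ equals that of the Gram matrix of $(u_i)_{i\in I}$. Hence

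$$\Big\|\sum_{i\in I}P_i\Big\|\le1+|I|\delta.\tag{12}$$

**Tasks.** Draw $i^*\in[N]$ uniformly, once. In each round, draw the following independently.

- A vector $\xi^t$ with uniform signs in the first $rk$ coordinates and zeros elsewhere.
- A set $\tilde Z^t\subseteq[N]$ containing each index independently with probability $q$.

Put $Z^t=\tilde Z^t\cup\{i^*\}$, $s=G/\sqrt{rk}$ and $\tau=\varepsilon s/L$. Define

$$K^t=\{w:\|P_iw\|\le\tau\text{ for all }i\in Z^t\},$$

$$f^t(w)=-s\langle\xi^t,w\rangle+\frac L2\|w\|^2-\frac{L-\mu}2\operatorname{dist}(w,K^t)^2 .$$

For a closed convex set $K$, the function $\operatorname{dist}(\cdot,K)^2$ is convex and differentiable, with zero gradient on $K$. The function $\|w\|^2-\operatorname{dist}(w,K)^2=\sup_{x\in K}(2\langle x,w\rangle-\|x\|^2)$ is also convex. So $f^t$ is $\mu$ strongly convex and $L$ smooth. Since $0\in K^t$, we have $\|\nabla f^t(0)\|=G$, and Assumption 1 holds. We reveal $(\xi^t,Z^t)$ as the task, which can only help the learner.

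The following lemmas control the two sides of the regret.

**Lemma 4** *The hidden subspace satisfies $E\,\Gamma^t(S_{i^*})\ge\frac{s^2}{2\mu}\big(k-2\varepsilon\sqrt k\big)$.*

**Lemma 5** *Every $(M,B)$ learner satisfies $E\,\Gamma^t(S^t)\le\frac{s^2}{2\mu}\big(\frac m\kappa+3\varepsilon m\big)$ for all $t\le T$.*

**Proof of Theorem 2.** Lemmas 4 and 5, with $\sqrt k\le m$, give

$$ER_T^\alpha\ge T\frac{s^2}{2\mu}(\Delta-5\varepsilon m)=\frac{G^2}\mu\cdot\frac{T\Delta}{4rk}.$$

Some value of $i^*$ attains at least this average, and given $i^*$ the tasks are IID. The bound on $r$ completes the proof. □

**Proof of Lemma 4.** Let $a=sP_{i^*}\xi^t$ and $w=a/\mu\in S_{i^*}$. Since $i^*\in Z^t$,

$$\operatorname{dist}(w,K^t)^2\ge(\|w\|-\tau)_+^2\ge\|w\|^2-2\tau\|w\| .$$

It follows that

$$f^t(w)\le-\frac{\|a\|^2}\mu+\frac\mu2\|w\|^2+L\tau\|w\|=-\frac{\|a\|^2}{2\mu}+\frac{\varepsilon s\|a\|}\mu .$$

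Now use $f^t(0)=0$, $E\|a\|^2=ks^2$ and $E\|a\|\le s\sqrt k$. □

For Lemma 5 we need to know that the learner cannot even shortlist $i^*$.

**Lemma 6** *Fix the learner's random string and all $\xi^t$. If a set $I\subseteq[N]$ with $|I|\le1/\delta$ is determined by the learner's memory after a given round, then $\Pr(i^*\in I)\le\varepsilon^2$.*

**Proof of Lemma 5.** Let $x=P_{S^t}\xi^t$ and $X=\|x\|^2$. The subspace $S^t$ is independent of $\xi^t$. Given $S^t$, the variable $X$ is a positive semidefinite quadratic form in independent signs, with trace at most $m$. Hence $EX\le m$ and $EX^2\le3m^2$.

Let $I=\{i:\|P_ix\|>\varepsilon\}$ if $X\le m/\varepsilon^2$, and $I=\emptyset$ otherwise. Eq. 12 gives $|I|\varepsilon^2\le(1+|I|\delta)m/\varepsilon^2$, which rearranges to $|I|\le1/\delta$. Call the round *bad* if one of the following events occurs.

- $X>m/\varepsilon^2$. This has probability at most $\varepsilon^2$ by Markov's inequality.
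- $I$ meets $\tilde Z^t$. These sets are independent, so this has probability at most $q/\delta=\varepsilon^2$.
- $i^*\in I$. This has probability at most $\varepsilon^2$ by Lemma 6.

If the round is not bad, the point $w=sx/L\in S^t$ lies in $K^t$. Then $\nabla f^t(w)=-s(\xi^t-x)$ is orthogonal to $S^t$. So $w=U^t(S^t)$ and $\Gamma^t(S^t)=s^2X/(2L)$. In a bad round, Eq. 1 gives $\Gamma^t(S^t)\le s^2X/(2\mu)$. By Cauchy–Schwarz,

$$E\,\Gamma^t(S^t)\le\frac{s^2m}{2L}+\frac{s^2}{2\mu}\sqrt{3m^2\cdot3\varepsilon^2},$$

which is the claim. □

**Proof of Lemma 6.** Let $\mathbb P_i$ be the law of $Z^1,\dots,Z^T$ given $i^*=i$. Let $\mathbb P_0$ be the law with no planted index, and write $E_0$ for its expectation. For a single set, the likelihood ratio is $\chi_i(Z)=\mathbf 1\{i\in Z\}/q$.

The memory after round $t$ is $\mathcal C^t=(\omega^t,H^t,(Z^n)_{n\in H^t})$. Here $\omega^t$ is the bit string and $H^t$ is the set of arrival times in the buffer. Let $\pi_i^t$ and $\pi_0^t$ be the laws of $\mathcal C^t$ under $\mathbb P_i$ and $\mathbb P_0$. We compare $\pi_i^t$ with the finite measure

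$$\tilde\pi_i^t(\mathcal C)=\pi_0^t(\mathcal C)\prod_{n\in H}\chi_i(Z^n),$$

which counts only the evidence still present in the buffer. At $t=0$ the two measures agree.

Let $\mathcal K_i$ be the transition kernel from $\mathcal C^{t-1}$ to $\mathcal C^t$ under $\mathbb P_i$. Kernels contract the $\ell_1$ norm, so

$$\|\pi_i^t-\tilde\pi_i^t\|_1\le\|\pi_i^{t-1}-\tilde\pi_i^{t-1}\|_1+\|\tilde\pi_i^{t-1}\mathcal K_i-\tilde\pi_i^t\|_1.\tag{13}$$

Let $D=(H^{t-1}\cup\{t\})\setminus H^t$ index the tasks discarded in round $t$. Then

$$(\tilde\pi_i^{t-1}\mathcal K_i)(\mathcal C)=E_0\Big[\mathbf 1\{\mathcal C^t=\mathcal C\}\prod_{n\in H^t}\chi_i(Z^n)\prod_{n\in D}\chi_i(Z^n)\Big].$$

Let $\mathcal G$ be the information in $(\mathcal C^t,H^{t-1})$, and put $\theta_i=\mathbb P_0(i\in Z^n\text{ for all }n\in D\mid\mathcal G)$. We condition on $\mathcal G$ and use $|H^t|+|D|\le B+1$ to get

$$\|\tilde\pi_i^{t-1}\mathcal K_i-\tilde\pi_i^t\|_1\le E_0\Big[\prod_{n\in H^t}\chi_i(Z^n)\,\Big|\frac{\theta_i}{q^{|D|}}-1\Big|\Big]\le\frac{E_0|\theta_i-q^{|D|}|}{q^{B+1}}.\tag{14}$$

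The label $(\omega^t,H^t,H^{t-1})$ takes at most $2^M(T+1)^{2B}$ values. Condition on a value that has probability $p$ under $\mathbb P_0$. The conditional law of all the sets has KL divergence $\log(1/p)$ from $\mathbb P_0$, and $H^t$ and $D$ become fixed disjoint sets. By the chain rule, the law of $(Z^n)_{n\in D}$ given $\mathcal G$ has average divergence at most $\log(1/p)$ from the law of $|D|$ independent unplanted sets.

This reference law is a product over $i\in[N]$. The divergences of the $N$ marginals therefore sum to at most the joint divergence. We apply Pinsker's inequality to each marginal and average over the label:

$$2\sum_{i=1}^NE_0\big(\theta_i-q^{|D|}\big)^2\le M+2B\log(T+1).\tag{15}$$

Eq. 13, 14, 15 and Cauchy–Schwarz give

$$\frac1N\sum_i\|\pi_i^t-\tilde\pi_i^t\|_1\le\frac T{q^{B+1}}\sqrt{\frac{M+2B\log(T+1)}N}.$$

Finally, $\tilde\pi_i^t\le q^{-B}\pi_0^t$, so $\sum_i\tilde\pi_i^t(i\in I)\le q^{-B}E_0|I|\le q^{-B}/\delta$. Hence $\Pr(i^*\in I)=\frac1N\sum_i\pi_i^t(i\in I)$ is at most the left side of Eq. 11. □

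### A.3. Analysis at the Threshold and with Perfect Recall

We finish with the two propositions and the corollary.

**Proof of Proposition 1.** Here $c=\kappa$ and $\nu=\mu$. The learner keeps a matrix in $\mathcal W=\{0\preceq W\preceq I,\ \operatorname{tr}W\le\alpha k\}$, starting at $W^1=0$, and outputs $\mathrm{Sample}(W^t)$.

After seeing the task, it finds the minimizer $w$ of the strongly convex function $f(w)-\frac\mu2\|w\|^2+\frac\mu2w^\top W^+w$ over the range of $W$. With $y=w-\nabla f(w)/\mu$, the optimality condition reads $w=Wy$. Put $e=y^\top Wy$, so that $(W,w,e)$ is admissible.

Comparison with $0$ shows $\Psi(w,e)\le f(0)$. Eq. 2 and 3 then give $\|y\|\le Y$. Eq. 7 gives $\Psi(w,e)=\underline f(0)-\frac\mu2y^\top Wy$. By Lemma 1 and Eq. 8,

$$ER_T^\alpha\le\frac\mu2\sum_t(y^t)^\top(\alpha P^*-W^t)y^t.$$

Let $\eta'=\sqrt{k/T}/Y^2$. The learner stores $W^t+\eta'y^t(y^t)^\top$ rounded to Frobenius error $1/T$, and projects it onto $\mathcal W$ to obtain $W^{t+1}$. The unrounded matrix is within $3\sqrt k$ of $\alpha P^*\in\mathcal W$, so

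$$\|W^{t+1}-\alpha P^*\|_F^2\le\|W^t-\alpha P^*\|_F^2-2\eta'(y^t)^\top(\alpha P^*-W^t)y^t+\frac{8k}T.$$

Summing over $t$ gives $ER_T^\alpha\le\frac\mu2\cdot\frac{9k}{2\eta'}\le9\kappa^2G^2\sqrt{kT}/\mu$. □

**Proof of Proposition 2.** Strong convexity gives $\|U^t(S)\|\le G/\mu$, and $\|\nabla f^t\|\le2\kappa G$ on the ball of this radius. Projecting $U^t(S)$ onto another subspace $S'$ shows that

$$\Gamma^t(S')\ge\Gamma^t(S)-\frac{2\kappa G^2}\mu\|P_S-P_{S'}\| .$$

The orthonormal $d\times k$ frames have a $1/(\kappa T)$ net in operator norm of size at most $(3\kappa T)^{dk}$. Restricting to the spans of the net costs at most $4G^2/\mu$ in total. Hedge over $n$ experts with gains in $[0,1]$ has expected regret $O(\sqrt{T\log n})$ (Freund & Schapire, 1997). We run it on the net, recomputing its weights from the stored tasks, and rescale by Eq. 1. □

**Proof of Corollary 1.** If $\alpha\le m/(\kappa k)$, apply Theorem 1 or Proposition 1. Otherwise, take $T=\lceil e^{d/(2C)}\rceil$ with $C$ from Theorem 2. For $M=\mathrm{poly}(d,\log T)$ and large $d$, we have $C\log MT\le d$. Some task sequence then forces expected regret at least $G^2T/(\mu d)$. For every $\epsilon>0$, this exceeds $\mathrm{poly}(d)\,T^{1-\epsilon}$ once $d$ is large. □
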